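\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\begin{document}

\title{Federated Learning via Nested Random Tours:\\ Near-Optimal Training Time over All Routing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FedEx framework of Bian, Shen and Xu, $K$ mobile transporters carry models between a server and $N$ clients along fixed tours, and the convergence bound grows with the lengths of those tours. We show that much of this cost disappears when the tours change from round to round. Our algorithm, FedEx-Nested, flies short random tours often and long ones rarely. For smooth non-convex losses it keeps the linear speedup in $N$ and needs neither bounded gradients nor similar client data. Its training time is governed by the $m$-median costs and partial tour lengths of the client locations. For every metric, fleet size and noise level, we prove a lower bound for zero-respecting algorithms with arbitrary adaptive routes. FedEx-Nested, coordinated from a median site, matches it up to polylogarithmic factors in $N$. On a planar grid of side $W$ with exact gradients, a single transporter needs amortized time $O(W\log^3N)$ per gradient step, whereas every zero-respecting method on a fixed tour needs $\Omega(W\sqrt N)$.
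\end{abstract}

\section{Introduction}
Federated Learning (FL) trains one model on data that stay with many clients \cite{mcmahan}. Where no network connects the clients to the server, vehicles can carry the models instead. Bian, Shen and Xu \cite{bian} formalized this idea as FedEx. They partition the clients among $K$ transporters, and transporter $k$ repeats a tour through its $R_k$ clients with round-trip time (RTT) $\Delta_k$. Suppose the losses are $L$-smooth and the stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. Their main theorem states that, for a learning rate $\eta\le1/L$,
\[
\frac1T\sum_{t<T}\E\|\nabla f(x^t)\|^2\le\frac{4F}{\eta T}+44\eta^2G^2L^2\Delta_{\rm rms}^2+\frac{2L\eta\sigma^2}{N},
\qquad \Delta_{\rm rms}^2=\frac1N\sum_kR_k\Delta_k^2,
\]
where $F$ bounds the initial gap. With the best $\eta$, the right side reaches $\epsilon^2$ after time of order
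\begin{equation}\label{eq:old}
Q\Big(1+\frac{G\Delta_{\rm rms}}{\epsilon}+\nu\Big),\qquad\text{where}\quad Q=\frac{LF}{\epsilon^2},\quad \nu=\frac{\sigma^2}{N\epsilon^2}.
\end{equation}
The extended version \cite{bian2} adds energy constraints and has the same bound.

Sharper time bounds are now known when the delays are given in advance. For fixed communication links and a smooth global loss, Tyurin and Richt\'arik \cite{tyurin} proved that the optimal time is of order $Q(1+\Delta+\nu)$, with $\Delta$ the largest delay. Mini-batch SGD on fixed tours attains this expression with $\Delta=\max_k\Delta_k$. In the recent asynchronous methods for heterogeneous data \cite{ringleader,rescaled}, the slowest response time likewise multiplies $Q$.

With transporters, however, the delays are chosen by the algorithm, and they can be chosen anew in every round. Consider clients in a square of side $W$. A random sample of $4^j$ clients estimates an average of unit vectors with error about $2^{-j}$, and it can be toured in time $O(2^jW)$. We will see that this accuracy is needed only once every $2^j$ steps. Each scale $j$ then costs $O(W)$ per step, however many clients there are. This paper develops that observation for arbitrary metrics and noisy gradients. Its contributions are as follows.
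\begin{itemize}
\item We propose FedEx-Nested and bound its training time without any assumption on gradient size or data similarity (Theorem~\ref{thm:upper}). The $\epsilon^{-4}$ term of \eqref{eq:old} is preserved, and the $\epsilon^{-3}$ term shrinks by a factor $\Omega(\sqrt{N\Delta_{\rm rms}}/\log^{7/2}N)$.
\item We construct the required random tours in every metric, in polynomial time.
\item We prove a lower bound for zero-respecting algorithms under all routing policies (Theorem~\ref{thm:lower}). This determines the optimal training time of every deployment up to polylogarithmic factors in $N$ (Corollary~\ref{cor:minimax}).
\item We show that changing the tours is necessary. On a planar grid, FedEx-Nested is faster than every zero-respecting method on fixed tours by a factor $\Omega(\sqrt N/(K\log^3N))$ when the noise is small and $Q$ is large.
\end{itemize}

Several tools come from earlier work. Recursive gradient differences are due to SARAH and SPIDER \cite{sarah,spider}. Nested reference points appear in \cite{snvrg}, and the binary-tree arrangement we use appears in private optimization \cite{asi,arora}. Variance reduction has also been applied to token algorithms \cite{hendrikx} and to cost-aware client selection \cite{jiang}. Our lower bound builds on the chain functions of \cite{carmon} and the Bernoulli oracle of \cite{arjevani}. We spread each link of the chain over many clients, in the spirit of Peng, Tang and Jia \cite{peng}, who proved that $N+\sqrt NQ$ is the optimal order of oracle calls for individually smooth finite sums. What is new here is the design of the tours, the resulting time bound, and the lower bound in terms of the geometry and the fleet size.

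\section{Problem Formulation}
The server occupies site $0$ and the clients occupy sites $\cN=\{1,\dots,N\}$, with $N\ge2$. Travel times, measured in slots, form a metric $D$ on these sites. The $K$ transporters start at the server. Devices exchange data instantaneously when they are at the same site, and in no other way. A client is \emph{contacted} when a transporter is at its site. A \emph{tour} is a closed walk from the server.

The objective is $f=\frac1N\sum_if_i$ on $\R^d$, and the initial model is $x^0=0$. At each integer time, client $i$ may request one stochastic gradient $g_i(x,\zeta)$ of $f_i$ with a fresh independent sample $\zeta$. The answer is ready one slot later. The \emph{training time} is the time by which the server outputs a point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

Four quantities describe the geometry.
\begin{itemize}
\item $\bar D=\frac1N\sum_iD_{0i}$ is the mean distance to the server.
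\item $\Delta^*$ is the least $\Delta$ such that $K$ tours of length at most $\Delta$ cover all clients. Clearly $\Delta^*\le2N\bar D$.
\item $q_m=\min_{|C|\le m}\frac1N\sum_iD(i,C)$ is the $m$-median cost, where $C$ ranges over sets of sites. Thus $q_m\le\bar D$, and $q_m=0$ for $m\ge N$.
\item $\tau(w)$, for $0<w\le1$, is the length of the shortest path, with free endpoints, that misses fewer than $wN$ clients. Concatenating tours gives $\tau(w)\le K\Delta^*$.
\end{itemize}
From these we define
\begin{equation}
B=\max_{m\ge1}\sqrt m\,q_m,\qquad \Lambda=\bar D+\frac BK,\qquad \Gamma=\frac1K\max_{0<w\le1}w^3\tau(w).
\end{equation}
Throughout, $J=\lceil\log_2N\rceil$ and $\lambda=J+1$, and $Q,\nu$ are as in \eqref{eq:old}. The symbols $O,\Omega,\lesssim,\gtrsim$ hide universal constants only.

\section{FedEx-Nested: FL via Nested Random Tours}
\subsection{Sampled Tours}
In most rounds the transporters visit a random subset of the clients and return a weighted sum of their reports. The following lemma gives the trade-off between accuracy and travel. Its proof is the route design of Section~\ref{sec:route}.

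\begin{lemma}\label{lem:tour}
Let $0<\delta\le1/2$ and $h\ge\Lambda$. There are a set $\cU$ of at least $(1-2\delta)N$ clients and random weights $a_i\ge0$, with $\E a_i=1/N$ on $\cU$ and $a_i=0$ outside $\cU$, such that:
\begin{itemize}
\item[(a)] the clients with $a_i>0$ can always be covered by $K$ tours of length at most $35\lambda h/\delta$ each;
\item[(b)] $\E\|\sum_i(a_i-\E a_i)z_i\|^2\le\lambda\delta^2$ for all fixed vectors $z_i$ with $\|z_i\|\le1$;
\item[(c)] $\E\sum_ia_i^2\le\frac1N\big(2+\frac{11\lambda\Gamma}{\delta h}\big)$.
\end{itemize}
\end{lemma}
Property (b) controls the error from sampling clients, and (c) controls the error from gradient noise.

\subsection{Learning Rounds}
The algorithm runs $I=\lceil8Q\rceil$ rounds with $\eta=1/(2L)$ and $h=\Lambda+\sqrt{\lambda\nu\Gamma}$. For $0\le j<J$ set
\[
\delta_j=\frac{2^{-j}}{3\lambda},\qquad b_j=1+\Big\lceil400\nu\Big(2^{j/2}+\frac{\lambda^32^j\Gamma}{h}\Big)\Big\rceil,
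\]
and set $b_J=1+\lceil400\nu\rceil$. The \emph{level} of round $n\in\{0,\dots,I-1\}$ is the largest $j\le J$ such that $2^j$ divides $n$. A round of level $j<J$ has the \emph{parent} $n^-=n-2^j$. Write $\hat g_i(x)$ for an average of $b_j$ fresh stochastic gradients at $x$. Round $n$ proceeds as follows.
\begin{itemize}
\item If $j=J$, the transporters deliver $x^n$ to all clients, along tours of length at most $\Delta^*$. If $j<J$, the server draws fresh weights from Lemma~\ref{lem:tour} with $\delta=\delta_j$, and the transporters deliver $x^n$ and $x^{n^-}$ to the clients with $a_i>0$.
\item Back at the server, the transporters wait $2b_j+1$ slots while the clients compute. They then fly the same tours again and collect the results.
\item The server sets $x^{n+1}=x^n-\eta v^n$, where
\begin{equation}
v^n=\begin{cases}\frac1N\sum_i\hat g_i(x^n),&j=J,\\[3pt]
v^{n^-}+\sum_ia_i\big(\hat g_i(x^n)-\hat g_i(x^{n^-})\big),&j<J.\end{cases}
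\end{equation}
\end{itemize}
The output $\hat x$ is uniform among $x^0,\dots,x^{I-1}$. Clients keep no state between rounds, and a transporter stores only a running sum of the reports it collects.

\section{Convergence Analysis}
\subsection{Assumptions}
We keep the assumptions of \cite{bian}, except that gradients need not be bounded.
\begin{assumption}[Smoothness and Initial Gap]\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le F$.
\end{assumption}
\begin{assumption}[Unbiased Gradients with Bounded Variance]\label{as:2}
For all $i$ and $x$, $\E g_i(x,\zeta)=\nabla f_i(x)$ and $\E\|g_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\subsection{Convergence Bound}
We first bound the estimation error $e^n=v^n-\nabla f(x^n)$.

\begin{lemma}\label{lem:err}
$\sum_{n<I}\E\|e^n\|^2\le\frac12\sum_{n<I}\E\|v^n\|^2+\frac12I\epsilon^2$.
\end{lemma}
\begin{proof}
Let round $n$ have level $j<J$, and put $d_n=\|x^n-x^{n^-}\|$. The vectors $z_i=\nabla f_i(x^n)-\nabla f_i(x^{n^-})$ have norm at most $Ld_n$. Write
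\[
e^n=e^{n^-}+\beta^n+\xi^n,\qquad \beta^n=-\frac1N\sum_{i\notin\cU}z_i .
\]
Then $\xi^n$ has mean zero given the earlier rounds. Given also the weights, the gradient noises are centered and independent. Lemma~\ref{lem:tour} therefore gives
\[
\|\beta^n\|\le2\delta_jLd_n,\qquad \E\|\xi^n\|^2\le\lambda\delta_j^2L^2\E d_n^2+\sigma_j^2,
\]
where
\[
\sigma_j^2=\frac{2\sigma^2}{Nb_j}\Big(2+\frac{33\lambda^22^j\Gamma}{h}\Big)\le\frac{\epsilon^2}{400}\Big(4\cdot2^{-j/2}+\frac{66}{\lambda}\Big).
\]
At level $J$ put $\xi^n=e^n$. It is also conditionally centered, with second moment at most $\sigma_J^2=\sigma^2/(Nb_J)\le\epsilon^2/400$. Hence $\sum_{j\le J}\sigma_j^2\le\epsilon^2/4$.

Following parents from any round $n$, the levels strictly increase until they reach $J$. Let $\mathcal A(n)$ be the set of rounds of level below $J$ on this path, including $n$ itself if its level is below $J$. Write $j(p)$ for the level of $p$. The $\xi^p$ are orthogonal in expectation, and $|\mathcal A(n)|\le\lambda$. Applying Cauchy--Schwarz to the $\beta^p$ yields
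\[
\E\|e^n\|^2\le10\lambda L^2\sum_{p\in\mathcal A(n)}\delta_{j(p)}^2\E d_p^2+\frac{\epsilon^2}2 .
\]
A round $p$ of level $j$ lies in $\mathcal A(n)$ only if $p\le n<p+2^j$. Moreover, $d_p^2\le2^j\eta^2\sum_{p^-\le l<p}\|v^l\|^2$, and the intervals $[p^-,p)$ of one level are disjoint. After summing over $n$, the coefficient of $\sum_l\E\|v^l\|^2$ is thus at most $10\lambda L^2\eta^2\sum_{j<J}4^j\delta_j^2\le10/36$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $Q\ge1$. FedEx-Nested satisfies $\frac1I\sum_{n<I}\E\|\nabla f(x^n)\|^2\le\epsilon^2$, and it always finishes within time
\begin{equation}\label{eq:new}
O\Big(\Delta^*+Q\big(1+\lambda^3\Lambda+\lambda^{7/2}\sqrt{\nu\Gamma}+\nu\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Smoothness and $\eta=1/(2L)$ give
\[
f(x^{n+1})\le f(x^n)-\frac\eta2\|\nabla f(x^n)\|^2-\frac\eta4\|v^n\|^2+\frac\eta2\|e^n\|^2 .
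\]
Summing and applying Lemma~\ref{lem:err}, we get $\sum_{n<I}\E\|\nabla f(x^n)\|^2\le4LF+I\epsilon^2/2\le I\epsilon^2$.

At most $1+I/2^J$ rounds have level $J$, and each lasts at most $2\Delta^*+2b_J+1$. Since $\Delta^*/2^J\le2\bar D$, they take $O(\Delta^*+I(\bar D+1+\nu))$ in total. At most $I/2^j$ rounds have level $j<J$, and each lasts at most $210\lambda^22^jh+2b_j+1$. Summing over $j$ gives
\[
O\big(I(1+\nu+\lambda^3h+\lambda^4\nu\Gamma/h)\big).
\]
Substituting $h=\Lambda+\sqrt{\lambda\nu\Gamma}$ proves \eqref{eq:new}.
\end{proof}

To compare \eqref{eq:new} with \eqref{eq:old}, we relate $\Lambda$ and $\Gamma$ to the RTTs.

\begin{proposition}\label{prop:compare}
Take any partition of the clients among $K$ tours, and let $\bar\Delta=\frac1N\sum_kR_k\Delta_k\le\Delta_{\rm rms}$. Then
\[
\Gamma\le\bar\Delta,\qquad \Lambda\le\bar D+\sqrt{2\bar D\bar\Delta/K}\le\tfrac32\bar\Delta .
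\]
If the sites lie in a Euclidean square of side $W$, then $\Lambda\le5W$ for all $N$ and $K$.
\end{proposition}
\begin{proof}
Tours longer than $\bar\Delta/w$ serve fewer than $wN$ clients. Concatenating the other tours gives $\tau(w)\le K\bar\Delta/w$, so $\Gamma\le\bar\Delta$.

For $m\ge K$, cut each tour into $\lfloor m/K\rfloor$ equal arcs, and put a center at a client of each arc that has one. This gives $q_m\le2K\bar\Delta/m$. The same bound holds for $m<K$, because $q_m\le\bar D\le\bar\Delta/2$. Multiplying by $q_m\le\bar D$ gives $B^2\le2K\bar D\bar\Delta$.

In the square, $\bar D\le\sqrt2W$. A subdivision into $\lfloor\sqrt m\rfloor^2$ equal squares gives $q_m\le2\sqrt2W/\sqrt m$.
\end{proof}

\begin{remark}
The $\epsilon^{-4}$ term $Q\nu$ in \eqref{eq:new} carries no logarithm. The $\epsilon^{-3}$ term is $LF\epsilon^{-3}$ times $G\Delta_{\rm rms}$ in \eqref{eq:old}, and times $\lambda^{7/2}\sigma\sqrt{\Gamma/N}$ in \eqref{eq:new}. One may always take $\sigma\le G$, so this term improves by at least $\sqrt{N\Delta_{\rm rms}}/\lambda^{7/2}$, whichever tours FedEx uses. The remaining terms have lower order in $1/\epsilon$, although they can dominate at coarse accuracy.
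\end{remark}

\begin{remark}\label{rem:plane}
Up to logarithms, \eqref{eq:new} never exceeds the mini-batch bound $Q(1+\Delta^*+\nu)$, and it can be far smaller. In a square of side $W\ge1$ with $K\le\sqrt N$, sweeping horizontal strips shows that $\Gamma\le\Delta^*=O(W\sqrt N/K)$. For $\sigma=0$, \eqref{eq:new} becomes
\[
O\big(W\sqrt N/K+QW\log^3N\big).
\]
The time needed to visit every client is now an additive term and no longer multiplies $Q$.
\end{remark}

\section{Client Sampling and Route Design}\label{sec:route}
This section proves Lemma~\ref{lem:tour}. Put $\ell=Kh/\delta$, so that $\ell\ge\max\{B,\bar D\}/\delta$. We stratify the clients by their distance to median centers, as in coreset constructions \cite{chen}, and by the partial tours that reach them.

\subsection{Choosing the Weights}
Let $A=\min\{J,\lceil\log_2(1/\delta)\rceil\}$. For $1\le\alpha\le A$, let $\pi_\alpha$ be a path attaining $\tau(2^{-\alpha})$. Its length is at most $8^\alpha K\Gamma$. The \emph{class} of a client is the first $\alpha$ for which $\pi_\alpha$ visits it. Class $\alpha$ has at most $2^{1-\alpha}N$ clients. At most $\delta N$ clients have no class, and there are none if $A=J$. Let $\cU$ consist of the clients that have a class and satisfy $D_{0i}\le\bar D/\delta$. By Markov's inequality, $|\cU|\ge(1-2\delta)N$.

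For $m=1,2,4,\dots,2^J$, let $C_m$ attain $q_m$. Define
\[
U_{1/2}=\cU,\qquad U_m=\{i\in U_{m/2}:D(i,C_m)\le\ell/m\},\qquad S_m=U_{m/2}\setminus U_m .
\]
Markov's inequality gives
\begin{equation}\label{eq:mass}
|S_m|/N\le mq_m/\ell\le\delta\sqrt m .
\end{equation}
Every client of $U_{2^J}$ receives weight $1/N$.

The rest of $\cU$ is partitioned into \emph{strata}, the nonempty intersections of a set $S_m$ with a class $\alpha$. For such a stratum $Z$, put $n_Z=\lceil m|Z|/|S_m|\rceil$. Cut $\pi_\alpha$ into segments of length at most $\ell/(\lambda n_Z)$. This partitions $Z$ into nonempty \emph{runs}, whose number $r_Z$ satisfies
\begin{equation}\label{eq:runs}
r_Z\le1+8^\alpha\lambda n_ZK\Gamma/\ell .
\end{equation}
Draw $n_Z$ clients uniformly from $Z$ with replacement, independently across strata. For each draw, add $|Z|/(Nn_Z|V|)$ to the weight of every member of the run $V$ containing the drawn client. A draw selects $V$ with probability $|V|/|Z|$, so $\E a_i=1/N$.

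\emph{Proof of (b).} Each draw from $Z$ adds to $\sum_ia_iz_i$ an independent vector of norm at most $|Z|/(Nn_Z)$. By \eqref{eq:mass}, the variance is at most
\[
\sum_Z\frac{|Z|^2}{N^2n_Z}\le\sum_m\frac{|S_m|^2}{N^2m}\le\lambda\delta^2 .
\]

\emph{Proof of (c).} For $i\in V\subseteq Z$, the weight $a_i$ is a scaled binomial variable, and $\E a_i^2\le N^{-2}\big(1+|Z|/(n_Z|V|)\big)$. By \eqref{eq:runs},
\[
\sum_{i\in Z}\E a_i^2\le\frac{|Z|}{N^2}\Big(1+\frac{r_Z}{n_Z}\Big)\le\frac{|Z|}{N^2}\Big(2+\frac{8^\alpha\lambda\delta\Gamma}{h}\Big).
\]
Sum over the strata, add $|U_{2^J}|/N^2$, and use $\sum_{\alpha\le A}2^{1-\alpha}8^\alpha\le\frac834^A\le11/\delta^2$.

\subsection{Building the Tours}
\emph{Proof of (a).} Put $Y_{1/2}=\{0\}$ and $Y_{2^J}=U_{2^J}$. For $1\le m<2^J$, form $Y_m$ by choosing, for each center of $C_m$, one client of $U_m$ within distance $\ell/m$ of it, if there is one. For every $m\ge1$ we then have $|Y_m|\le m$, and each client of $U_{m/2}$ is within $4\ell/m$ of $Y_{m/2}$.

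Join each point of $Y_m$, and each client drawn from $S_m$, to its nearest point of $Y_{m/2}$. There are at most $m+J$ draws from $S_m$. These edges therefore have total length at most
\[
\sum_m(2m+J)\frac{4\ell}{m}\le16\lambda\ell .
\]
Add the segments of the selected runs. They have length at most $\ell/\lambda$ per stratum, and there are at most $\lambda^2$ strata. We obtain a connected graph of length at most $17\lambda\ell$ that contains every client of positive weight.

Doubling its edges gives a closed walk of length at most $34\lambda\ell$. As in \cite{fhk}, cut the walk into $K$ equal arcs, and connect the first and last positive-weight clients of each arc to the server. Each resulting tour has length at most $34\lambda\ell/K+2\bar D/\delta\le35\lambda h/\delta$. This completes the proof of Lemma~\ref{lem:tour}.\hfill$\square$

\begin{remark}
The proof uses only that $C_m$ has cost at most $B/\sqrt m$, and that $\pi_\alpha$ misses fewer than $2^{-\alpha}N$ clients and has length at most $8^\alpha K\Gamma$. Constant-factor polynomial-time approximations exist for the metric $m$-median problem \cite{arya} and for the shortest tree on a prescribed number of points \cite{garg}. Doubling such a tree gives a path. We may use these solutions and replace $B,\Gamma$ by the smallest values for which they satisfy the two inequalities. Splitting a doubled minimum spanning tree gives full tours of length at most $3\Delta^*$. Thus \eqref{eq:new} holds with routes computed in polynomial time.
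\end{remark}

\section{Optimality over All Routing Policies}
\subsection{Lower Bound}
We use the standard zero-respecting model \cite{carmon,tyurin}. Each device \emph{holds} a set of coordinates, initially empty. A client adds the support of each gradient answer to its set, and devices at the same site may share their sets. Every query, and the final output, must be supported on the set of the device that makes it. Routes may be random and may depend on the instance and the entire past of the system, but not on future gradient samples. Transporters may relay data between clients without returning to the server. FedEx and FedEx-Nested both belong to this class. Define
\begin{equation}
\mathcal T=\Delta^*+Q\Big(1+q_1+\frac BK+\sqrt{\nu\Gamma}+\nu\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
There is a universal constant $Q_0$ with the following property. Fix any metric $D$, any $K\ge1$, and $L,F,\epsilon>0$, $\sigma\ge0$ with $Q\ge Q_0$. Suppose a zero-respecting algorithm has training time at most $T$ on all instances, in all dimensions, that satisfy Assumptions \ref{as:1} and \ref{as:2}. Then $T\gtrsim\lambda^{-7/2}\mathcal T$.
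\end{theorem}

\begin{corollary}\label{cor:minimax}
For $Q\ge Q_0$, the optimal worst-case training time of zero-respecting algorithms is $\Omega(\lambda^{-7/2}\mathcal T)$ and $O(\lambda^{7/2}\mathcal T)$.
\end{corollary}
\begin{proof}
Let site $o$ attain $q_1$. Fly the fleet to $o$, run FedEx-Nested with the device at $o$ as coordinator, and bring the output back. The two extra flights take $2D_{0o}\le\Delta^*$. Seen from $o$, the mean distance is $q_1$, and all clients can be toured in time $2\Delta^*$. The proof of Theorem~\ref{thm:upper} allows the coordinator to share a site with a client, so it gives the upper bound. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

If $\bar D=O(q_1)$, the server can remain the coordinator. For the uniform metric with $K=1$ and $\sigma=0$, $\mathcal T$ has order $N+\sqrt NQ$, in agreement with the finite-sum complexity \cite{spider,peng}.

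\subsection{Hard Instances}
Write $x=(x_1,\dots,x_P)$ with blocks $x_j\in\R^M$. Call a block \emph{open} if more than $M/2$ of its entries are nonzero.

\begin{lemma}\label{lem:chain}
There are universal constants $c_1\in(0,1]$ and $C_1>0$ with the following property. Let $\cG_1,\dots,\cG_M$ be disjoint groups of $u$ clients each. Put $\omega=u\sqrt M/N$, and suppose $P=\lfloor c_1\omega Q\rfloor\ge1$. There are functions $f_i$ satisfying Assumption~\ref{as:1}, with $f_i=0$ outside the groups, such that:
\begin{itemize}
\item[(a)] If $x_P=0$, then $\|\nabla f(x)\|\ge2\epsilon$.
\item[(b)] If $i\in\cG_c$ and $x_j$ is not open, block $j$ of $\nabla f_i(x)$ is supported in $\supp(x_j)\cup\{c\}$. It is supported in $\supp(x_j)$ if, in addition, $j\ge2$ and $x_{j-1}$ is not open.
\item[(c)] If $x_j=0$, block $j$ of $\nabla f_i(x)$ has norm at most $C_1\epsilon/\omega$.
\end{itemize}
\end{lemma}
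\begin{proof}
Let $\theta=(1,\dots,1)/\sqrt M$. For $z\in\R^M$ define
\[
\rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad s(z)=\langle\theta,\rho(z)\rangle,\qquad \chi(z)=\tfrac12(\|z\|-2)_+^2 .
\]
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. With $s_0=1$ and $s_j=s(y_j)$, put
\begin{align*}
H_c(y)&=\sum_{j=1}^P\Big[\frac{\chi(y_j)}{\sqrt M}-\psi(s_{j-1})\Big(\rho_c(y_j)+\frac1{\sqrt M}\Big)\Big],\\
H(y)&=\frac1{\sqrt M}\sum_{c=1}^MH_c(y)=\sum_{j=1}^P\big[\chi(y_j)-\psi(s_{j-1})(s_j+1)\big].
\end{align*}
Here $\rho_c$ is coordinate $c$ of $\rho$. We have $\|\rho\|<1$. The Jacobian of $\rho$ is $(\mathrm{Id}-\rho\rho^\top)/\sqrt{1+\|z\|^2}$, which is invertible, has norm at most $1$, and is $3$-Lipschitz. Also $\nabla\chi$ is $1$-Lipschitz. Each block occurs in at most two summands, so every $\nabla H_c$ is $L_0$-Lipschitz for a universal $L_0\ge1$. Moreover, $H(0)-\inf H\le2P$.

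Suppose $y_P=0$, and let $j\ge1$ be the first index with $s_j\le7/8$. Then $\psi(s_{j-1})=1$. Writing $z=y_j$, block $j$ of $\nabla H$ equals
\begin{equation}\label{eq:block}
\nabla\chi(z)-\kappa\nabla s(z),\qquad \nabla s(z)=\frac{\theta-s(z)\rho(z)}{\sqrt{1+\|z\|^2}},
\end{equation}
for some $\kappa\in[1,1+2\max\psi']$. We claim that this vector is nonzero for all such $\kappa$ and all $z$ with $s(z)\le7/8$. For $\|z\|\le2$, this follows from the invertibility of the Jacobian. For $\|z\|>2$, vanishing would force $z$ to be parallel to $\theta$, with $\langle\nabla s(z),z\rangle=s(z)(1-\|\rho(z)\|^2)>0$. Then $s(z)=\|\rho(z)\|>2/\sqrt5>7/8$, a contradiction.

The norm of the vector in \eqref{eq:block} is continuous in $(\kappa,z)$ and tends to infinity with $\|z\|$, uniformly in $\kappa$. It is therefore at least some $c_0\in(0,1]$ on this closed set. All vectors involved lie in the span of $\theta$ and $z$, so the constant for $M=2$ works for every $M$.

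For $i\in\cG_c$, set $f_i(x)=(L\gamma^2/L_0)H_c(x/\gamma)$ with $\gamma=2\epsilon L_0/(c_0\omega L)$. Then $f_i$ is $L$-smooth and $f(x)=\omega(L\gamma^2/L_0)H(x/\gamma)$, which gives (a). The initial gap is at most $8PL_0\epsilon^2/(c_0^2\omega L)$, and this is at most $F$ for $c_1=c_0^2/(8L_0)$.

If $y_j$ is not open, then $s_j\le1/\sqrt2<3/4$, so $\psi(s_j)=\psi'(s_j)=0$. Block $j$ of $\nabla H_c$ is then
\[
\nabla\chi(y_j)/\sqrt M-\psi(s_{j-1})\nabla\rho_c(y_j).
\]
The first term is parallel to $y_j$. The second lies in the span of $y_j$ and the $c$-th basis vector, and it vanishes if $j\ge2$ and $y_{j-1}$ is not open. This proves (b). At $y_j=0$ the block has norm at most $1$, which gives (c) with $C_1=2/c_0$.
\end{proof}

The next lemma finds groups that are far apart. For $1\le k<N$, let $\Phi_k$ be the maximum of $ru(k+1)/N$ over all families of $k+1$ disjoint groups of a common size $u\ge1$ whose pairwise distances are at least $r$.

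\begin{lemma}\label{lem:sep}
$q_{kJ}\le10J^2\Phi_k$ and $q_1\le30J^2\Phi_1$.
\end{lemma}
\begin{proof}
Fix $r>0$ and grow balls as in \cite{awerbuch}. Pick a remaining client, and let $n_l$ count the remaining clients within distance $lr$ of it. Since $2^J\ge N$, some $0\le l<J$ satisfies $n_{l+1}\le2n_l$. Call the inner set a \emph{cell}, delete the outer set, and repeat until no client remains. Distinct cells are more than $r$ apart. Each deleted set lies in a ball of radius $Jr$ and is at most twice as large as its cell.

Let $s$ be the total size of the cells other than the $k$ largest. Then $k$ balls of radius $Jr$ miss at most $2s$ clients. If $s>0$, put $z=s/(2k+2)$. If the $(k+1)$-st largest cell has size at least $z$, take the $k+1$ largest cells as groups. Otherwise, merge the smaller cells greedily into $k+1$ groups with sizes in $[z,2z)$. Trimming each group to size $\lceil z\rceil$ shows that $\Phi_k\ge rs/(2N)$. In all cases, the $k$ balls miss at most $4N\Phi_k/r$ clients.

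Apply this with $r_\alpha=5\cdot2^\alpha\Phi_k$ for $\alpha=1,\dots,J$. Family $\alpha$ misses fewer than $2^{-\alpha}N$ clients, so family $J$ misses none. At most $2^{1-\alpha}N$ clients are first covered by family $\alpha$. Using all the centers gives $q_{kJ}\le\sum_\alpha2^{1-\alpha}Jr_\alpha=10J^2\Phi_k$.

For $k=1$, each ball contains more than half of the clients and hence meets the first ball. The clients of ball $\alpha$ are thus within $3Jr_\alpha$ of the first center, which gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $Q_0=20/c_1$. We bound the terms of $\mathcal T$ one at a time.

\emph{Step 1: the term $\Delta^*$.} For a nonempty $S\subseteq\cN$, consider on $\R^N$ the functions
\[
f_i(x)=\frac L2\|x\|^2-\mathbf 1_{\{i\in S\}}\frac{2\epsilon N}{\sqrt{|S|}}\,x_i,
\]
with exact gradients. The initial gap is $2\epsilon^2/L\le F$. If more than half of the coordinates in $S$ vanish at $x$, then $\|\nabla f(x)\|^2>2\epsilon^2$. So in some execution the server holds at least half of these coordinates at time $T$.

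Coordinate $i$ originates only at client $i$. If the server holds it, a transporter was at $i$ no later than $T-D_{i0}$. Stop each transporter at its last visit of this kind and send it home. This gives $K$ tours of length at most $T$ that cover at least half of $S$. Applying this $\lambda$ times to the still uncovered clients covers them all. Hence
\begin{equation}\label{eq:start}
\Delta^*\le\lambda T .
\end{equation}

\emph{Step 2: the terms $Qq_1$ and $QB/K$.} Take $M\ge2$ groups of size $u$ at pairwise distance at least $r$. Suppose first that $P\ge4$ in Lemma~\ref{lem:chain}, and use that instance with exact gradients. Let $t_j$ be the first time at which some device holds more than $M/2$ coordinates of block $j$. Lemma~\ref{lem:chain}(b) has three consequences.
\begin{itemize}
\item[(i)] For $j\ge2$, no coordinate of block $j$ is held until after $t_{j-1}$.
\item[(ii)] For $j\ge2$ and up to time $t_j$, a gradient answer can supply coordinate $c$ of block $j$ as a new coordinate only to a client of $\cG_c$. That client must hold at least two coordinates of block $j-1$ when it queries.
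\item[(iii)] For $j\ge3$, that client was contacted after $t_{j-2}$ and no later than its query. Indeed, without such a contact it could hold only coordinate $c$ of block $j-1$.
\end{itemize}
By Lemma~\ref{lem:chain}(a), some execution has $\hat x_P\ne0$, and so $t_{P-1}\le T$. Fix this execution.

At time $t_j$, with $j\ge2$, one site holds coordinates that originated in two different groups after $t_{j-1}$. One of them travelled at least $r/2$, so $t_j-t_{j-1}\ge r/2$. Hence $t_j-t_{j-2}\ge r$ for $j\ge3$. By (ii) and (iii), more than $M/2$ groups are contacted during $(t_{j-2},t_j]$. One transporter contacts at most $1+(t_j-t_{j-2})/r\le2(t_j-t_{j-2})/r$ groups in this interval. Therefore
\[
t_j-t_{j-2}\ge r\max\{1,M/(4K)\}\qquad(3\le j\le P-1).
\]
Summing over alternate $j$ gives $T\gtrsim\omega Qr(1+M/K)$.

If instead $P<4$, then $\omega Q\lesssim1$. The triangle inequality gives $r\le\Delta^*$, and concatenating $K$ covering tours gives $Mr\le K\Delta^*$. By \eqref{eq:start}, in both cases
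\[
\omega Qr(1+M/K)\lesssim\lambda T .
\]
Choose the groups attaining $\Phi_k$, so that $M=k+1$ and $\omega r=\Phi_k/\sqrt{k+1}$. Apply Lemma~\ref{lem:sep}, first with $k=1$ and then with $k=\lfloor m/J\rfloor$ for $J\le m<N$. This gives
\begin{equation}\label{eq:median}
Qq_1\lesssim\lambda^3T,\qquad Q\sqrt m\,q_m/K\lesssim\lambda^{7/2}T .
\end{equation}
For $m<J$ the second bound follows from the first, and for $m\ge N$ it is trivial. Thus $QB/K\lesssim\lambda^{7/2}T$.

\emph{Step 3: the term $Q(1+\nu)$.} Use Lemma~\ref{lem:chain} with $M=1$ and a single group $S$, so that $\omega=|S|/N$. Let $j$ be the last nonzero coordinate of a query $x$, with $j=0$ if $x=0$. By (b), $\nabla f_i(x)$ vanishes beyond coordinate $j+1$. As in \cite{arjevani}, the oracle multiplies coordinate $j+1$, if it exists, by $\zeta/p$, where
\[
\zeta\sim\mathrm{Bernoulli}(p),\qquad \frac1p=1+\Big(\frac{\omega\sigma}{C_1\epsilon}\Big)^2 .
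\]
By (c), Assumption~\ref{as:2} holds. The choice of $p$ gives
\begin{equation}\label{eq:p}
\omega\nu\,p|S|\le C_1^2 .
\end{equation}
Call a query by a client of $S$ a \emph{success} if $\zeta=1$. Let $X_t$ be the largest coordinate held anywhere at time $t$, with $X_0=0$. By (a), $X_T=P$ with probability at least $3/4$, so $\E X_T\ge3P/4$.

Now take $S=\cN$. In each slot $X_t$ grows by at most one, and only if there is a success. Hence $\E X_T\le T\min\{1,Np\}$. With \eqref{eq:p} this gives
\begin{equation}\label{eq:noise}
Q(1+\nu)\lesssim T .
\end{equation}

\emph{Step 4: the term $Q\sqrt{\nu\Gamma}$.} Assume $\nu\Gamma>0$, and let $w$ attain the maximum defining $\Gamma$. Put
\[
\tau=\tau(w),\qquad r=\frac{2q_1}{w},\qquad t_*=\sqrt{\frac{w\nu\tau}{K\lambda}},
\]
so that $\sqrt{\nu\Gamma}=\sqrt\lambda\,wt_*$. If $t_*\le\max\{1,r\}$, then \eqref{eq:median} and \eqref{eq:noise} give $Q\sqrt{\nu\Gamma}\le\sqrt\lambda\,Q(1+2q_1)\lesssim\lambda^{7/2}T$. Otherwise put $t=\lceil t_*\rceil\le2t_*$ and $\phi=4\lambda t/\tau$.

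We claim that there is a set $S$ of at least $wN/2$ clients such that every path of length at most $t$ visits at most $\phi|S|$ of them. Start with the clients within distance $r$ of a site attaining $q_1$. This omits at most $wN/2$ clients. While $|S|\ge wN/2$ and some path violates the condition, delete its clients from $S$. A deletion requires $\phi<1$, so there are at most $1+(\ln N)/\phi\le\lambda/\phi$ deletions.

Suppose the process ends with $|S|<wN/2$. Shortcut each path to the clients it deleted, and join the paths by edges of length at most $2r\le2t$. The result misses fewer than $wN$ clients and has length at most $3t\lambda/\phi<\tau$. This contradicts the definition of $\tau$ and proves the claim.

Use the instance of Step 3 with this $S$, and divide time into windows of $t$ slots. Call a query \emph{informed} if its client has been contacted in the current window by the time of the query. The transporters contact at most $K\phi|S|$ clients of $S$ in one window. Whether a query is informed is decided before its coin $\zeta$ is drawn. By \eqref{eq:p}, the expected number of informed successes in a window is at most
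\[
ptK\phi|S|\le\frac{2C_1^2}{w\nu}\cdot\frac{4\lambda Kt^2}{\tau}\le32C_1^2 .
\]
A single client is a path, so $\phi|S|\ge1$ and hence $pt\le32C_1^2$. Let $Z_i$ count all successes of client $i$ in the window. Then $\E e^{Z_i}\le e^{(e-1)pt}$, and Jensen's inequality gives $\E\max_iZ_i\le\ln N+(e-1)pt\lesssim\lambda$.

Let $X$ be the largest coordinate held at the start of the window. Answers to uninformed queries never go beyond $X+\max_iZ_i$. An informed query raises the largest held coordinate by at most one, and only on a success. The expected increase per window is therefore $O(\lambda)$. Since $\E X_T\ge3P/4$ and $\omega\ge w/2$,
\[
wQ\lesssim\lambda(1+T/t).
\]
This inequality is trivial if $c_1\omega Q<1$, when no instance is needed.

If $T\ge t$, it gives $Q\sqrt{\nu\Gamma}\le\sqrt\lambda\,wQt\lesssim\lambda^{3/2}T$. If $T<t$, it gives $wQ\lesssim\lambda$. Then $\tau\le K\Delta^*$, \eqref{eq:start} and \eqref{eq:noise} imply
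\[
Q\sqrt{\nu\Gamma}=wQ\sqrt{w\nu\tau/K}\lesssim\lambda\sqrt{\nu\Delta^*}\lesssim\lambda^{3/2}T .
\]
Every term of $\mathcal T$ is thus $O(\lambda^{7/2}T)$.\hfill$\square$

\subsection{Separation from Fixed Tours}
Under either schedule of \cite{bian}, a client on tour $k$ is contacted only at instants at least $\Delta_k$ apart. No zero-respecting update rule can compensate for this.

\begin{proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:lower}, let $N\ge4$. Suppose that each client in a fixed set of at least $N/2$ clients is contacted only at instants at least $\Delta$ apart. Then $T\gtrsim Q\Delta$, even for $\sigma=0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:chain} to two groups of $\lfloor N/4\rfloor$ such clients. Then $\omega\ge1/5$ and $P\ge4$. Facts (i)--(iii) of Step 2 do not use the distance between the groups. At time $t_j$, with $j\ge3$, one device holds both coordinates of block $j$. At least one of them was picked up from the client at which it originated. That client was contacted between $t_{j-2}$ and its query, and again between the answer and $t_j$. Thus $t_j-t_{j-2}\ge\Delta$, and summing over alternate $j$ finishes the proof.
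\end{proof}

Now place $N\ge16$ clients on a $\sqrt N\times\sqrt N$ grid with spacing $W/\sqrt N$, where $W\ge1$. Let the server lie in the same square, and let $K\le\sqrt N$. In any partition among $K$ tours, at least half of the clients lie on tours with at least $N/(2K)$ clients. Each such tour has length at least $W\sqrt N/(2K)$.

By Proposition~\ref{prop:fixed}, every zero-respecting method on fixed tours needs time $\Omega(QW\sqrt N/K)$. For $\sigma=0$ and $Q\ge\sqrt N/K$, Remark~\ref{rem:plane} shows that FedEx-Nested needs only $O(QW\log^3N)$. The gain is a factor $\Omega(\sqrt N/(K\log^3N))$. By \eqref{eq:new}, the same gain holds with noise as long as $\nu\le WK/(\lambda\sqrt N)$.

\section{Conclusion}
We have determined the training time of FL with mobile transporters, for every geometry and fleet size, up to polylogarithmic factors in the number of clients. Nested random tours attain it, and they can be polynomially faster than any fixed tours. The lower bound concerns zero-respecting algorithms and losses without a prescribed gradient bound. Extending it to all randomized algorithms and finding the exact logarithmic factors remain open. The results are theoretical, and we have not optimized the constants or tested the method experimentally.

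\end{document}
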